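\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}

\title{Discouraging Block Withholding Can Centralize Bitcoin:\\
Tight Bounds for Reward Reallocation\\ with Risk-Averse Small Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open mining pools give small Bitcoin miners a steady income, but they also pay infiltrators who withhold their blocks. Chen, Li, Shan, Sun and Zhang showed that, when mining powers are fixed, this attack is discouraged by awarding the finder of a block a fraction of the reward equal to the largest player's share of the power.

In this work the powers are chosen by the miners. Risk-neutral large miners buy power at constant unit costs and attack at constant rates. Infinitesimal risk-averse miners enter open pools freely. A pool may reallocate the reward of each accounting period by any anonymous rule. We study the pure equilibria in which small miners are present. If withholding were impossible, the cheapest miner, with a cost advantage $\delta$ over the small miners, would earn a share $\delta$ of all rewards. We prove that under any rules, if even one pool is not attacked, her share is at least an explicit number $\beta^*$. For every $\delta>0$, as the small miners' risk tolerance vanishes, $\beta^*$ tends to one and the honest mining power tends to zero. The rule of Chen et al.\ attains this bound. In contrast, a single large miner facing no defense earns only $2\delta-\delta^2$. We also find the least possible loss of honest power when a period has $N$ blocks. It is of order $(N\ln N)^{-1/4}$ for the worst-case risk attitude and of order $N^{-1/3}$ for a fixed smooth risk-averse utility, with sharp constants. Both rates are attained by tolerating a small attack and awarding the finder only after bad luck.
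\end{abstract}

\section{Introduction}

In Bitcoin \cite{nakamoto}, a miner finds blocks at a rate proportional to her share of the mining power. A small miner may wait for years between two blocks, so she joins a \emph{pool}, which measures her work by partial solutions and pays her for it. An \emph{open} pool accepts anyone. Open pools are what allows a miner with little capital to compete with a firm that can bear the risk of mining by itself.

However, an open pool is exposed to the \emph{block withholding attack} \cite{rosenfeld}. An infiltrator submits partial solutions, collects her pay, and discards every block. Eyal \cite{eyal} showed that when pools share their rewards proportionally, no-attack is never a Nash equilibrium.

Chen, Li, Shan, Sun and Zhang \cite{chen} asked whether another allocation of the rewards can remove the attack. In their DPBW game, a pool deducts a fraction $\beta$ of its reward and awards it to the successful miner. They proved that no-attack is an equilibrium if $\beta$ is at least the largest player's share of the power. The social welfare, defined as the power used for honest mining, is then optimal. They noted that a large deduction makes a pool less attractive, and argued that theirs is acceptable because the largest share is moderate in a decentralized system. Their model fixes all powers and assumes loyal miners, and they suggested studying miners with their own interests.

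Once miners decide for themselves whether to mine, the largest share depends on the deduction. A larger deduction drives out risk-averse miners. Their exit enlarges the largest player, which calls for a still larger deduction. This leads to the following question.

\begin{quote}
\em When miners choose how much to mine, can a reallocation of the rewards prevent block withholding and keep mining decentralized?
\end{quote}

\subsection{Main Contributions}

The answer is negative when small miners are sufficiently risk-averse. We study a market with $n$ risk-neutral large miners, who have constant unit costs and use stationary strategies, and with free entry of infinitesimal miners into open pools. Throughout, an equilibrium is a pure equilibrium in which small miners are present. The \emph{leader} is the cheapest large miner, and her cost is a fraction $\delta$ below that of the small miners. A small miner values a rare prize of $P$ block rewards as if its size were $\kappa(P)\le P$.

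\begin{itemize}
\item We prove a lower bound for all anonymous rules that reallocate a pool's reward among its members (Theorem~\ref{thm:lower}). If some pool is not attacked, then the leader earns at least the share $\beta^*$ given by
\[
\delta(1-\beta^*)=(1-\delta)\kappa(\beta^*).
\]
Moreover, the honest power is at most $\kappa(\beta^*)/\delta$ times what it would be if withholding were impossible. The bound changes little if a pool loses $o(\sqrt N)$ blocks in an accounting period of $N$ blocks.

\item We solve the market under a constant deduction (Theorem~\ref{thm:constant}). The rule of \cite{chen} attains $\beta^*$ whenever any rule can prevent the attack, so it is the best such rule. It can nevertheless be far worse than no defense. In the limiting case $\kappa\equiv0$, the fraction of infiltrators in the pool does not depend on the deduction at all, and the leader's share always exceeds the deduction.

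\item We determine the least possible loss of honest power, with sharp constants (Theorems~\ref{thm:threshold} and~\ref{thm:smooth}). It is of order $(N\ln N)^{-1/4}$ for the worst-case $\kappa$, where a threshold rule is exactly optimal for every $N$. It is of order $N^{-1/3}$ for a fixed smooth risk-averse utility. The rules that attain these rates deduct only after bad luck, and under them the leader's share tends to $\delta$.
\end{itemize}

The reason for the lower bound is that withheld work does not raise the difficulty. The leader can therefore sell such work to a pool without reducing the return on her other machines. If she declines to do so, the pool must be paying no more for work than her own cost. A small miner must then recover the whole cost gap from a lottery. Table~\ref{tab:example} shows how large the effect can be.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
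 & Leader's share of rewards & Honest power\\
\hline
Withholding impossible (benchmark) & $10\%$ & $100\%$\\
Proportional rule, attack tolerated & $19\%$ & $90\%$\\
Any rule that prevents the attack & at least $91\%$ & at most $10\%$\\
\hline
\end{tabular}
\caption{One large miner with $\delta=0.1$. Small miners have exponential utility with a risk tolerance of $0.01$ block rewards.}
\label{tab:example}
\end{table}

These results do not contradict \cite{chen}, where the powers are fixed. They show that its welfare conclusion can be reversed, by an unbounded factor, when the powers adjust.

\subsection{Related Works}

Block withholding was described by Rosenfeld \cite{rosenfeld}, and its profitability was established in \cite{courtois,eyal,luu}. For two pools, Alkalay-Houlihan and Shah \cite{alkalay} bounded the pure price of anarchy by $3$, and Wang and Chen \cite{wang} obtained the tight bound $2$. Kwon et al.\ \cite{kwon} combined withholding with forks, and Doger and Ulukus \cite{doger} recently found the optimal attack on pay-per-share pools. These works take the powers as given.

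A bonus for the finder is discussed by Eyal \cite{eyal}, who points out its cost in variance, and is analyzed by Bag and Sakurai \cite{bag} and by Chen et al.\ \cite{chen}. The latter also prove uniqueness of the equilibrium for two sufficiently small pools. Other defenses change the puzzle itself, such as oblivious shares \cite{rosenfeld} and auditable proof of work \cite{lerner}. Our lower bounds do not apply to them.

Our market is built on the investment game of Arnosti and Weinberg \cite{arnosti}, a contest in the sense of Tullock \cite{tullock}. They showed that a miner whose cost is a fraction $\delta$ below that of an active rival has a share of at least $\delta$. The function $D$ below and the formula $(1-c_i/v)^+$ for the shares come from their work, which models neither risk aversion nor withholding. Risk-averse miners and pools are studied in \cite{cpr,cong,fisch}, and free entry in \cite{ma}. To our knowledge, the limit that withholding places on a market with both features has not been determined before.

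Finally, Courtois and Bahack \cite{courtois} suggested closing a pool that earns less than expected, and penalties triggered by a poor aggregate signal are classical in economics \cite{green,holmstrom}. The rules of Section~\ref{sec:optimal} belong to this family. Our contribution there is their equilibrium analysis and their optimality.

\section{Model}

\paragraph{Miners.}
There are $n\ge1$ risk-neutral \emph{large miners} with unit costs $0<c_1\le\dots\le c_n$, and an unlimited supply of infinitesimal \emph{small miners} with unit cost $c>c_1$. Small miners work in finitely many open pools, and $h_j>0$ is their total power in pool $j$. Large miner $i$ buys power $y_i\ge0$ to mine honestly on her own account and power $x_{ij}\ge0$ to infiltrate pool $j$. All powers are constant over time. The total honest power is
\[
m=\sum_i y_i+\sum_j h_j .
\]
The difficulty adjusts so that the total reward per unit of time is $1$. Thus a unit of honest power produces a reward of $v=1/m$. Pool $j$ has apparent power $M_j=h_j+\sum_i x_{ij}$, honest fraction $g_j=h_j/M_j$, and infiltrating fraction $z_j=1-g_j$. We drop the index $j$ when discussing one pool.

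\paragraph{Reward rules.}
A pool publishes every block it receives and settles its accounts after each \emph{period}. A period is an amount of work that would yield $N>0$ blocks in expectation if none were withheld. The published blocks form a Poisson process, so their number $B$ in a period is Poisson with mean $\lambda=gN$.

A \emph{rule} observes the number and the positions of these blocks, and may toss coins. It pays \emph{prizes} $P_1,\dots,P_B\ge0$ to their finders and a total \emph{wage} $T\ge0$ for the work. All are measured in block rewards, and $T+\sum_l P_l\le B$. The rule is anonymous: it may spread the wage over the work of the period in any way that ignores who did the work. This reflects the fact that an infiltrator can pose as many small miners who found no block. Since everyone works at a constant rate, expected wages are proportional to power.

Given $B=b$, the distribution of the positions does not depend on $g$. Hence
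\[
\alpha_b=\E[T\mid B=b]/b\in[0,1]\quad\text{and}\quad\beta_b=1-\alpha_b\qquad(b\ge1)
\]
depend only on the rule. By the identity $\E[Bf(B)]=\lambda\E f(B+1)$, a unit of power in the pool earns the expected wage $w=vA(g)$, where
\[
A(g)=\frac{\E T}{N}=g\,\alpha(g),\qquad \alpha(g)=\E\,\alpha_{B+1}.
\]
The function $\alpha$ is smooth, and differentiating the Poisson weights gives
\begin{equation}\label{eq:derivative}
g\alpha'(g)=\E[\alpha_{B+1}(B-\lambda)]=\E[\beta_{B+1}(\lambda-B)].
\end{equation}
When $A(g)>0$, we write $k(g)=gA'(g)/A(g)=1+g\alpha'(g)/\alpha(g)$ for the elasticity of the wage.

A \emph{deduction rule} pays $P_l=\beta_B$ and $T=\alpha_BB$. The rule of \cite{chen} is the \emph{constant deduction} $\beta_b\equiv\beta$. It is the proportional rule when $\beta=0$ and solo mining when $\beta=1$.

\paragraph{Utilities.}
The reward of large miner $i$, which is also her share of the total reward, and her utility are
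\[
r_i=v\Big(y_i+\sum_j x_{ij}A_j(g_j)\Big),\qquad U_i=r_i-c_i\Big(y_i+\sum_jx_{ij}\Big).
\]
Under constant deductions, $r_i$ is the reward of an attacker in \cite{chen} whose victims attack no one.

A small miner's risk attitude is a concave nondecreasing function $\kappa$ on $[0,\infty)$ with $0\le\kappa(P)\le P$. Such a function is $1$-Lipschitz. Her utility per unit of power is
\[
v\big(A(g)+K(g)\big)-c,\qquad\text{where}\quad K(g)=\frac1\lambda\,\E\sum_{l=1}^B\kappa(P_l).
\]
This is the small-scale limit of expected utility. A miner of power $\varepsilon$ has wages and costs of order $\varepsilon$, and wins a prize with probability of order $\varepsilon$. If her wealth is $W$ and her utility function is $V$, the first-order term in $\varepsilon$ has the above form with $\kappa(P)=(V(W+P)-V(W))/V'(W)$. Exponential utility with risk tolerance $\tau$ gives $\kappa(P)=\tau(1-e^{-P/\tau})\le\tau$. The case $\kappa\equiv0$ is the limit $\tau\to0$, in which the wage must cover the cost. Small miners submit their blocks, as they gain nothing by withholding them.

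The function $\varphi(P)=P-\kappa(P)$ is convex and nondecreasing. Let $\Phi(g)=\E\,\varphi(\beta_{B+1})$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
K(g)\le\E\,\kappa(\beta_{B+1})\le\kappa(1-\alpha(g)).
\end{equation}
The first inequality can be rewritten as
\begin{equation}\label{eq:loss}
1-A(g)-K(g)\ge(1-g)\alpha(g)+\Phi(g),
\end{equation}
and it is an equality for deduction rules.

\paragraph{Equilibrium.}
Given the rules, a profile with at least one pool is an \emph{equilibrium} if each large miner maximizes $U_i$ given all other powers, and the small miners break even:
\begin{equation}\label{eq:entry}
v\big(A_j(g_j)+K_j(g_j)\big)=c\quad\text{for every pool }j.
\end{equation}
Thus small miners are present by definition. We impose no condition on rules that nobody uses, which only strengthens the lower bounds. The equilibria that we construct have a single pool, and its members do not prefer solo mining as long as $\kappa(1)\le cm$.

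Define
\[
\delta=1-\frac{c_1}{c},\qquad D(t)=\sum_{i=1}^n\Big(1-\frac{c_i}{t}\Big)^+,\qquad\Delta=D(c).
\]
If infiltration were impossible and the pools were proportional, we would have $v=c$ and $r_i=(1-c_i/c)^+$, as in \cite{arnosti}. We assume $\Delta<1$, so that small miners are present in this benchmark. Following \cite{chen}, the social welfare is the honest power $m$. Its benchmark value is $1/c$, and the \emph{loss} of an equilibrium is
\[
\ell=1-cm=1-A(g)-K(g)\ge0 .
\]

\section{An Unattacked Pool Forces a Large Leader}

Let $\beta^*$ be the solution in $[\delta,1]$ of
\[
\delta(1-\beta^*)=(1-\delta)\kappa(\beta^*).
\]
It exists and is unique, because the left side minus the right side is strictly decreasing, nonnegative at $\delta$, and nonpositive at $1$. We have $\beta^*>\delta$ whenever $\kappa(\delta)<\delta$, and $\beta^*\ge1-\tau(1-\delta)/\delta$ whenever $\kappa(1)\le\tau$.

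\begin{theorem}\label{thm:lower}
Consider an equilibrium with any number of pools and any rules, and let $p=1-c_1m=\delta+(1-\delta)\ell$. Then $r_1\ge p$. If some pool has period $N$ and infiltrating fraction $z$, then
\begin{equation}\label{eq:main}
cm=\frac{1-p}{1-\delta}\le\frac{\kappa(p)+z\,(1+\sqrt N/2)}{\delta}.
\end{equation}
In particular, if some pool is not attacked, then $r_1\ge\beta^*$ and $cm\le\kappa(\beta^*)/\delta$.
\end{theorem}

We first record the first-order conditions.

\begin{lemma}\label{lem:foc}
Every equilibrium has the following properties.
\begin{enumerate}
\item[(i)] $r_i\ge1-c_i/v$ for all $i$, with equality if $y_i>0$. Moreover, $D(v)<1$.
\item[(ii)] In each pool, $v\big(A(g)-x_i\,gA'(g)/M\big)\le c_i$ for all $i$, with equality if $x_i>0$.
\item[(iii)] In each pool with $w>c_1$, we have $z\,k(g)\ge D(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The power $y_i$ affects $v$ but no $g_j$, so $\partial U_i/\partial y_i=v(1-r_i)-c_i$. This gives the first part of (i), and hence $D(v)\le\sum_ir_i$. The expected payments to all miners add up to at most $1$, and by \eqref{eq:entry} the small miners receive at least $c\sum_jh_j>0$. So $D(v)<1$.

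The power $x_i$ in a pool affects neither $v$ nor the other pools, and $\partial g/\partial x_i=-g/M$. This gives (ii). For $w>0$ it reads $kx_i/M\ge1-c_i/w$. If $w>c_1$, the case $i=1$ shows that $k>0$. Then $kx_i/M\ge(1-c_i/w)^+$ for all $i$, and summing gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:foc}(i) gives $r_1\ge p$. By \eqref{eq:derivative},
\[
g\alpha'(g)\le\E(B-\lambda)^+=\tfrac12\E|B-\lambda|\le\tfrac12\sqrt N,
\]
so $gA'(g)=g\alpha(g)+g^2\alpha'(g)\le1+\sqrt N/2$. Let $\eta=z(1+\sqrt N/2)$. Since $0\le x_1/M\le z$, Lemma~\ref{lem:foc}(ii) caps the wage:
\begin{equation}\label{eq:cap}
A(g)\le c_1/v+\eta=1-p+\eta .
\end{equation}
By \eqref{eq:entry}, \eqref{eq:jensen} and $A\le\alpha$, we have $cm\le A+\kappa(1-A)$. If $A\ge1-p$, then $\kappa(1-A)\le\kappa(p)$, and we apply \eqref{eq:cap}. If $A<1-p$, then $A+\kappa(1-A)\le1-p+\kappa(p)$ because $\kappa$ is $1$-Lipschitz. In both cases,
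\[
cm\le1-p+\kappa(p)+\eta .
\]
As $cm-(1-p)=(c-c_1)m=\delta cm$, this is \eqref{eq:main}. When $z=0$ it says $\delta(1-p)\le(1-\delta)\kappa(p)$. Hence $p\ge\beta^*$ and $cm\le(1-\beta^*)/(1-\delta)=\kappa(\beta^*)/\delta$.
\end{proof}

\paragraph{Remark.}
The proof needs less than the model assumes.
First, it uses only that the small miners do not lose, that is, $v(A+K)\ge c$. With heterogeneous small miners, it therefore applies to each active type $(c,\kappa)$ with $c>c_1$.
Second, for $z=0$ it uses only that $A$ is continuous at $g=1$ and that an unattacked pool makes no loss in expectation. This case thus also covers pay-per-share and sliding-window rules.
Third, the cap \eqref{eq:cap} comes from a deviation that leaves $m$ unchanged. So an unattacked pool implies $c/v\le\kappa(1)/\delta$ for any issuance policy under which $v$ is a function of $m$.

\section{The Unique Equilibrium under a Constant Deduction}

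In this section we show that Theorem~\ref{thm:lower} is tight for unattacked pools, and we compare prevention with no defense.

\begin{theorem}\label{thm:constant}
A market with a single pool and a constant deduction $\beta\in[0,1)$ has at most one equilibrium, and it has one if $n=1$. In this equilibrium $r_1=\delta+(1-\delta)\ell$, and the following hold.
\begin{enumerate}
\item[(a)] The pool is not attacked if and only if $\beta\ge\beta^*$.
\item[(b)] If $\beta=0$, then $z=\ell=\Delta$ for every $\kappa$.
\item[(c)] If $\kappa\equiv0$, then $z=\Delta$ and $r_1=1-(1-\beta)(1-\delta)(1-\Delta)>\beta$ for every $\beta$.
\end{enumerate}
Moreover, if any rules admit an equilibrium with an unattacked pool, then $\beta^*<1$ and the constant deduction $\beta^*$ admits one. There the leader owns exactly the fraction $\beta^*$ of all power, and $cm=\kappa(\beta^*)/\delta$.
\end{theorem}

In the last equilibrium the deduction equals the largest share of the power, which is the prescription of \cite{chen}. For risk-neutral small miners, $\beta^*=\delta$ and it achieves the benchmark. For $n=1$, no defense gives $r_1=2\delta-\delta^2$. Every rule that prevents the attack does worse than this, in both $r_1$ and $m$, as soon as $\kappa(2\delta-\delta^2)<\delta(1-\delta)$. Roughly, it suffices that a prize of $2\delta$ block rewards is valued at less than half its size.

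\subsection{Notations and Proof Ideas of Theorem~\ref{thm:constant}}

We solve the market for a larger class of rules, which is needed again in Section~\ref{sec:optimal}. A deduction rule is \emph{regular} if the sequence $(\alpha_b)_{b\ge1}$ is nondecreasing, is not identically zero, and satisfies $\alpha_b^2\ge\alpha_{b-1}\alpha_{b+1}$ for $b\ge2$. Since $B$ is stochastically increasing in $g$, a regular rule has $\alpha$ and $A$ positive and nondecreasing, $K$ and $\Phi$ nonincreasing, and $k\ge1$.

The first-order conditions reduce to two equations in $v$ and $g$. The main step is to show that they are sufficient, although a large miner can change her honest and her infiltrating power together. For this we bound her utility by a concave function that touches it at the candidate profile.

\begin{lemma}\label{lem:regular}
For a regular rule, exactly one pair $(v,g)$ with $v>0$ and $g\in(0,1]$ satisfies
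\begin{equation}\label{eq:system}
(1-g)k(g)=D(vA(g)),\qquad v\big(A(g)+K(g)\big)=c .
\end{equation}
It has $g\ge\hat g$ for every $\hat g\in(0,1]$ with $(1-\hat g)k(\hat g)\ge\Delta$. A market with a single pool using this rule has an equilibrium if and only if $D(v)<1$. The equilibrium is then unique and has these values of $v$ and $g$. In it $r_i=(1-c_i/v)^+$, and miner $i$ owns at most the fraction $r_i$ of all power, honest or not.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:constant}}

A constant deduction $\beta<1$ is regular, with $k=1$, $A=g(1-\beta)$ and $K=\kappa(\beta)$. Lemma~\ref{lem:regular} gives uniqueness and $r_1=1-c_1/v=\delta+(1-\delta)\ell$. It gives existence for $n=1$, because then $D<1$ everywhere. In terms of $w=vA\le c$, the system \eqref{eq:system} reads
\[
z=D(w),\qquad w\left(1+\frac{\kappa(\beta)}{(1-D(w))(1-\beta)}\right)=c .
\]
The left side of the second equation increases with $w$. Now $z=0$ is equivalent to $w\le c_1$, hence to $c_1(1+\kappa(\beta)/(1-\beta))\ge c$, and hence to $\beta\ge\beta^*$. This proves (a). If $\kappa(\beta)=0$, then $w=c$, $z=\Delta$ and $cm=(1-\Delta)(1-\beta)$. This proves (b) and (c).

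Suppose that some rules admit an equilibrium with an unattacked pool, and let $v'$ be its value of $v$. The proof of Theorem~\ref{thm:lower} gives $\beta^*\le1-c_1/v'<1$. So $v^*=c_1/(1-\beta^*)\le v'$, and $D(v^*)\le D(v')<1$ by Lemma~\ref{lem:foc}(i). The pair $(v^*,1)$ solves \eqref{eq:system} for the deduction $\beta^*$, so Lemma~\ref{lem:regular} yields an equilibrium with $r_1=\beta^*$ and $cm=\kappa(\beta^*)/\delta$. Nobody infiltrates, so $r_1$ is also the leader's share of the power. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

We first prove two claims about a regular rule.

\begin{claim}\label{cl:convex}
The function $R(\rho)=1/A(1/\rho)$ is convex on $[1,\infty)$.
\end{claim}

\begin{proof}
Let $a_b=\alpha_{b+1}$ and $F(\lambda)=\sum_{b\ge0}a_b\lambda^b/b!=e^\lambda\alpha(\lambda/N)$. Let $b_0$ be the first index with $a_{b_0}>0$, and let $q_b=a_b\lambda^b/(b!\,F(\lambda))$. Then
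\[
\frac{F'(\lambda)}{F(\lambda)}=\frac{b_0\,q_{b_0}}{\lambda}+\sum_{b\ge b_0}\frac{a_{b+1}}{a_b}\,q_b .
\]
The distributions $(q_b)_{b\ge b_0}$ have monotone likelihood ratios in $\lambda$, so they increase stochastically with $\lambda$. The ratio $a_{b+1}/a_b$ is nonincreasing in $b$. Thus both terms on the right are nonincreasing in $\lambda$. Hence $F$ and $\alpha$ are log-concave, and $1/\alpha$ is convex. Finally, $R(\rho)=\rho/\alpha(1/\rho)$ has second derivative $\rho^{-3}(1/\alpha)''(1/\rho)\ge0$.
\end{proof}

\begin{claim}\label{cl:root}
For $t\in[0,1)$, the equation $(1-g)k(g)=t$ has a unique solution $G(t)$ in $(0,1]$. It satisfies $G(t)\ge1-t$, and $(1-g)k(g)\ge t$ holds exactly when $g\le G(t)$. The function $G$ is continuous and decreasing.
\end{claim}

\begin{proof}
With $\rho=1/g$ we have $k=\rho R'/R$. So $R'>0$, and $(1-g)k(g)-t$ has the sign of $\psi(\rho)=(\rho-1)R'(\rho)-tR(\rho)$. By Claim~\ref{cl:convex},
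\[
\psi'=(\rho-1)R''+(1-t)R'>0 .
\]
Also $(1-g)k(g)$ is $0$ at $g=1$ and at least $t$ at $g=1-t$. This proves everything except continuity. That follows because the root is unique and, locally in $t$, stays in a compact subset of $(0,1]$.
\end{proof}

\paragraph{The system has one solution.}
In any solution of \eqref{eq:system}, $w=vA(g)\le c$. Hence $D(w)\le\Delta<1$ and $g=G(D(w))$. The second equation becomes $w(1+K(g)/A(g))=c$. Its left side is continuous and strictly increasing in $w\in(0,c]$. It tends to $0$ as $w\to0$ and is at least $c$ at $w=c$. So there is exactly one solution, and $g\ge G(\Delta)\ge\hat g$ by Claim~\ref{cl:root}.

\paragraph{Necessity and uniqueness.}
In an equilibrium, Lemma~\ref{lem:foc}(ii) gives
\begin{equation}\label{eq:x}
x_i=\frac Mk\Big(1-\frac{c_i}{w}\Big)^+ .
\end{equation}
Summing over $i$ and using \eqref{eq:entry}, we obtain \eqref{eq:system}. Since $wM=vh\alpha$, $vh\le1$, $k\ge1$ and $w\le v$,
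\begin{equation}\label{eq:small}
wx_i=\frac{vh\alpha}{k}\Big(1-\frac{c_i}{w}\Big)^+\le\Big(1-\frac{c_i}{v}\Big)^+ .
\end{equation}
By Lemma~\ref{lem:foc}(i), together with \eqref{eq:small} in the case $y_i=0$,
\begin{equation}\label{eq:y}
r_i=vy_i+wx_i=(1-c_i/v)^+ .
\end{equation}
We sum \eqref{eq:y} over $i$, using $v\sum_iy_i=1-vh$ and $w\sum_ix_i=vh\,z\alpha$. This gives
\begin{equation}\label{eq:h}
vh\,(1-z\alpha)=1-D(v).
\end{equation}
So $D(v)<1$, and \eqref{eq:h}, \eqref{eq:x} and \eqref{eq:y} determine the profile.

If $x_i>0$, then $w>c_i$, so $1-A<1-c_i/v=r_i$. Therefore, whether or not $x_i>0$,
\[
v(x_i+y_i)=r_i+vx_i(1-A)\le r_i(1+vx_i).
\]
That is, $x_i+y_i\le r_i(m+x_i)$, which proves the bound on her fraction of all power.

\paragraph{Sufficiency.}
Let $(v,g)$ solve \eqref{eq:system} with $D(v)<1$. Define $h>0$ by \eqref{eq:h}, let $M=h/g$, and define $x_i$ and $y_i$ by \eqref{eq:x} and \eqref{eq:y}. Since $z\alpha\le zk=D(w)\le D(v)$, we have $vh\le1$. So \eqref{eq:small} holds and $y_i\ge0$. Summing gives $\sum_ix_i=zM$ and $v(h+\sum_iy_i)=1$, so this profile does induce $v$ and $g$. It satisfies \eqref{eq:entry} and the first-order conditions in Lemma~\ref{lem:foc}(i) and (ii).

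It remains to show that $(x_i,y_i)$ is a global best response. Below, $A,\alpha,k,M$ keep their values at this profile. Let
\[
s=k/M,\qquad \xi=1-sx_i=\min\{1,c_i/w\}>0,\qquad H=h+\sum_{l\ne i}y_l .
\]
If miner $i$ deviates to $(x,y)$, the honest fraction becomes $g'=h/(M-x_i+x)$. By Claim~\ref{cl:convex}, $R$ lies above its tangent at $M/h$, so
\[
\frac1{A(g')}\ge\frac{1+s(x-x_i)}{A}=\frac{\xi+sx}{A}.
\]
Hence her utility is at most
\[
\frac{y+Ax/(\xi+sx)}{H+y}-c_i(x+y)
=1-\frac{H-A/s}{H+y}-\frac{A\xi/s}{(\xi+sx)(H+y)}-c_i(x+y).
\]
Here $A/s=h\alpha/k\le H$, and $(a,b)\mapsto1/(ab)$ is convex for $a,b>0$. So this bound is concave on $x,y\ge0$. At $(x_i,y_i)$ it has the same value and gradient as $U_i$. By the first-order conditions, $(x_i,y_i)$ maximizes the bound, and therefore it maximizes $U_i$. \qed

\section{The Optimal Rules Tolerate a Small Attack}\label{sec:optimal}

By Theorem~\ref{thm:lower}, preventing the attack causes a loss of at least $(\beta^*-\delta)/(1-\delta)$, however long the period is. We now show that tolerating a small attack lets the loss vanish as $N\to\infty$, and we find the best rate. In all asymptotic statements the costs are fixed.

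A \emph{bad-luck rule} is a deduction rule with
\[
\beta_b=\min\{1,\ \sigma(\theta-b)^+\},\qquad\theta\ge1,\ \sigma>0 .
\]
It shares the reward proportionally whenever the period has at least $\theta$ blocks. It is regular, because $(\alpha_b)$ is the positive part of a nondecreasing concave sequence that is eventually $1$. When $\sigma=1$ we call it a \emph{threshold rule}. Under a threshold rule, the finders keep their whole blocks if the period has at most $\theta-1$ blocks.

\begin{theorem}\label{thm:threshold}
For every $N$ there are a number $\ell_N<1$ and a threshold rule with period $N$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\kappa\equiv0$, then every equilibrium under any rules with period $N$ has $\ell\ge\ell_N$.
\item[(b)] Suppose that $D(c/(1-\ell_N))<1$, which holds if $n=1$ or if $N$ is large. Then for every $\kappa$, a single pool with this threshold rule has a unique equilibrium, and in it $\ell\le\ell_N$.
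\item[(c)] As $N\to\infty$,
\[
\ell_N=(2+o(1))\left(\frac{2\Delta^2}{N\ln N}\right)^{1/4}.
\]
\end{enumerate}
\end{theorem}

If the condition in (b) fails and $\kappa\equiv0$, then by (a) and Lemma~\ref{lem:foc}(i) no rule with period $N$ keeps small miners in the market. Thus a threshold rule is exactly optimal for the worst-case risk attitude. A known and smooth risk attitude allows a better rate.

\begin{theorem}\label{thm:smooth}
Fix $\kappa$ with $\kappa(P)=P-P^2/(2\tau)+o(P^2)$ as $P\to0$, where $0<\tau<\infty$. As $N\to\infty$, the infimum of $\ell$ over all equilibria under all rules with period $N$ is
\[
(3+o(1))\left(\frac{\Delta^2}{4\tau N}\right)^{1/3}.
\]
It is attained asymptotically by the unique equilibrium of a single pool with a bad-luck rule.
\end{theorem}

By Lemma~\ref{lem:regular}, under the rules constructed in both theorems no large miner has more than the fraction $\delta+(1-\delta)\ell$ of the rewards or of the power. By Theorem~\ref{thm:lower}, the lower bounds on $\ell$ give matching lower bounds on the leader's reward.

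\subsection{Proof of Theorem~\ref{thm:threshold}}

We mark the functions belonging to the threshold rule with parameter $\theta$ by a superscript. The root $G^\theta(\Delta)$ of Claim~\ref{cl:root} is unique and lies in $[1-\Delta,1]$, so it is continuous in $\theta$. Hence $A^\theta(G^\theta(\Delta))$ is positive and continuous in $\theta$. It is at most $\alpha^\theta(1)$, which tends to $0$ as $\theta\to\infty$. We may therefore define
\[
\ell_N=1-\max_{\theta\ge1}A^\theta(G^\theta(\Delta)),
\]
and we choose a rule that attains the maximum.

\paragraph{Part (a).}
We use the Neyman--Pearson argument. Take any pool in an equilibrium with $\kappa\equiv0$. Then $w=c$, so $\alpha(g)>0$ and $(1-g)k(g)\ge\Delta$ by Lemma~\ref{lem:foc}(iii). As $\theta$ goes from $1$ to $\infty$, $\alpha^\theta(g)$ moves continuously from $1$ to $0$. Choose $\theta$ with $\alpha^\theta(g)=\alpha(g)$, and let $j=\lfloor\theta\rfloor$. We have $\alpha^\theta_b=0$ for $b<j$ and $\alpha^\theta_b=1$ for $b>j$. Since $\E[\alpha^\theta_{B+1}-\alpha_{B+1}]=0$, equation \eqref{eq:derivative} gives
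\[
g(\alpha^\theta)'(g)-g\alpha'(g)=\E\big[(\alpha^\theta_{B+1}-\alpha_{B+1})(B+1-j)\big]\ge0 .
\]
Thus $(1-g)k^\theta(g)\ge\Delta$, and $g\le G^\theta(\Delta)$ by Claim~\ref{cl:root}. Therefore
\[
1-\ell=A(g)=A^\theta(g)\le A^\theta(G^\theta(\Delta))\le1-\ell_N .
\]

\paragraph{Part (b).}
For the chosen rule and any $\kappa$, the solution of \eqref{eq:system} has $g\ge G^\theta(\Delta)$. Hence $c/v\ge A^\theta(g)\ge1-\ell_N$. So $D(v)<1$, and Lemma~\ref{lem:regular} applies. The condition in (b) holds for large $N$ by (c), since $\Delta<1$.

\paragraph{Part (c).}
Write $\theta=j+\gamma$ with $j=\lfloor\theta\rfloor$, and let $\pi_b=\Pr[B=b]$. Let $d=1-\alpha^\theta(g)$ and $f=-\partial d/\partial\lambda$. Then
\[
d=\Pr[B\le j-2]+\gamma\pi_{j-1},\qquad f=(1-\gamma)\pi_{j-2}+\gamma\pi_{j-1}\le d,\qquad k^\theta(g)=1+\frac{\lambda f}{1-d}.
\]

\begin{claim}\label{cl:poisson}
If $N\to\infty$, $g\to1$, $d\to0$ and $d\ge1/N$, then $f\sim d\sqrt{2\ln(1/d)/N}$.
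\end{claim}

\begin{proof}
Write $i=j-2=\lambda-s\sqrt\lambda$, so that $\Pr[B\le i]\le d\le\Pr[B\le i+1]$. The central limit theorem gives $s\to\infty$. The Chernoff bound $\Pr[B\le\lambda-t]\le e^{-t^2/(2\lambda)}$ gives $s=O(\sqrt{\ln N})$. By Stirling's formula,
\[
\pi_i\sim\pi_{i+1}\sim e^{-s^2/2}/\sqrt{2\pi\lambda},
\]
so $f\sim\pi_i$. The ratio $\pi_{b-1}/\pi_b=b/\lambda$ is at most $1-s/\sqrt\lambda$ for $b\le i$, and at least $1-(s+1)/\sqrt\lambda$ for $b\ge i-\sqrt\lambda$. Summing the two geometric series,
\[
(1-e^{-s-1})\frac{\pi_i\sqrt\lambda}{s+1}\le\Pr[B\le i]\le\frac{\pi_i\sqrt\lambda}{s}.
\]
As $\sqrt\lambda/s\to\infty$, we get $d\sim\pi_i\sqrt\lambda/s$. Hence $\ln(1/d)\sim s^2/2$ and $f/d\sim s/\sqrt N$.
\end{proof}

Let $e_N=(2\Delta^2/(N\ln N))^{1/4}$. Since $\ln(1/e_N)\sim\frac14\ln N$, we have
\begin{equation}\label{eq:eN}
e_N^2\sqrt{2N\ln(1/e_N)}\to\Delta .
\end{equation}

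For the upper bound, fix $\varepsilon>0$, let $z=1-g=(1+\varepsilon)e_N$, and choose $\theta$ so that $d=e_N$. By Claim~\ref{cl:poisson} and \eqref{eq:eN}, $zk^\theta(g)\to(1+\varepsilon)\Delta$. For large $N$ we thus have $g\le G^\theta(\Delta)$, and
\[
\ell_N\le1-A^\theta(g)\le z+d=(2+\varepsilon)e_N .
\]

For the lower bound, take the optimal $\theta$ and $g=1-z=G^\theta(\Delta)$. Then $\ell_N=z+d-zd\ge\max\{z,d\}$, so both $z$ and $d$ are $O(e_N)$. The equation $zk^\theta(g)=\Delta$ gives $zNf\to\Delta$. As $f\le d$, it follows that $Nd\to\infty$. Claim~\ref{cl:poisson} now gives
\[
zd\sqrt{2N\ln(1/d)}\to\Delta .
\]
Since $z=O(e_N)$ and $\ln(1/d)\le\ln N$, this forces $d=\Omega(e_N)$. Hence $\ln(1/d)\sim\ln(1/e_N)$, and $zd\sim e_N^2$ by \eqref{eq:eN}. Therefore $\ell_N\ge2\sqrt{zd}-zd=(2+o(1))e_N$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Let $Z=(\lambda-B)/\sqrt\lambda$ and $Q=\beta_{B+1}\in[0,1]$. Then $\alpha(g)=1-\E Q$ and $\Phi(g)=\E\varphi(Q)$, and \eqref{eq:derivative} gives
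\begin{equation}\label{eq:k}
k(g)=1+\sqrt\lambda\,\E[QZ]/\alpha(g).
\end{equation}
As $\lambda\to\infty$, $Z$ is asymptotically standard normal and $\E Z^4=3+1/\lambda$ stays bounded. So $Z^2$ is uniformly integrable, and $\E(Z^+)^2\to1/2$. By assumption $\varphi(P)\sim P^2/(2\tau)$ as $P\to0$. In particular, $\varphi(P)$ is positive and $O(P^2)$ on $(0,1]$.

\paragraph{Upper bound.}
Fix $\varepsilon>0$, and let
\[
\hat z=\Big(\frac{2\Delta^2}{\tau N}\Big)^{1/3},\qquad \hat g=1-\hat z,\qquad \omega=\frac{2(1+\varepsilon)\Delta}{\hat z\sqrt N}=O(N^{-1/6}).
\]
Take the bad-luck rule with $\theta=\hat gN+1$ and $\sigma=\omega/\sqrt{\hat gN}$. At $g=\hat g$ it has $Q=\min\{1,\omega Z^+\}$. Uniform integrability gives
\[
\E[QZ]\sim\frac\omega2,\qquad\Phi(\hat g)\sim\frac{\omega^2}{4\tau}=(1+\varepsilon)^2\,\frac{\hat z}2 .
\]
By \eqref{eq:k}, $\hat z\,k(\hat g)\to(1+\varepsilon)\Delta$. So for large $N$ the solution $(v,g)$ of \eqref{eq:system} has $g\ge\hat g$. Since \eqref{eq:loss} is an equality and $\Phi$ is nonincreasing,
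\[
1-c/v\le\hat z+\Phi(\hat g)=\Big(1+\frac{(1+\varepsilon)^2}2+o(1)\Big)\hat z .
\]
In particular $D(v)\to\Delta<1$, so Lemma~\ref{lem:regular} gives a unique equilibrium, with loss $1-c/v$. The upper bound follows, because $\varepsilon$ is arbitrary and $3\hat z/2=3(\Delta^2/(4\tau N))^{1/3}$.

\paragraph{Lower bound.}
By the upper bound, it suffices to consider a sequence of equilibria with $\ell\to0$. Choose one pool in each. By \eqref{eq:loss}, $z\alpha+\Phi\le\ell$. Jensen's inequality gives $\varphi(1-\alpha)\le\Phi\to0$. So $\alpha\to1$, $z\to0$ and $w=cA/(1-\ell)\to c$. Lemma~\ref{lem:foc}(iii) and \eqref{eq:k} then give
\begin{equation}\label{eq:need}
z\sqrt N\,\E[QZ^+]\ge\Delta-o(1).
\end{equation}
Given $\varepsilon>0$, choose $\eta\in(0,1)$ with $P^2\le2\tau(1+\varepsilon)\varphi(P)$ for $P\le\eta$. Note that $\Pr[Q>\eta]\le\Phi/\varphi(\eta)$. We apply the Cauchy--Schwarz inequality on $\{Q\le\eta\}$ and H\"older's inequality on $\{Q>\eta\}$:
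\[
\E[QZ^+]\le\sqrt{2\tau(1+\varepsilon)\,\Phi\;\E(Z^+)^2}+\big(\Phi/\varphi(\eta)\big)^{3/4}(\E Z^4)^{1/4}.
\]
As $\Phi\to0$ and $\varepsilon$ is arbitrary, $\E[QZ^+]\le(1+o(1))\sqrt{\tau\Phi}$. With \eqref{eq:need}, this gives $z^2\Phi\ge(1-o(1))\Delta^2/(\tau N)$. By the inequality of arithmetic and geometric means,
\[
\ell\ge\frac{z\alpha}2+\frac{z\alpha}2+\Phi\ge3\Big(\frac{\alpha^2z^2\Phi}4\Big)^{1/3}\ge(3-o(1))\Big(\frac{\Delta^2}{4\tau N}\Big)^{1/3}.
\]
This completes the proof. \qed

\section{Conclusion and Future Directions}

We studied block withholding in a market where large miners choose their power and small risk-averse miners enter open pools freely. An unattacked open pool cannot pay more for work than the cheapest miner's cost. The deduction of \cite{chen} is the best way to prevent the attack within this limit, but with strongly risk-averse small miners it leaves almost the whole network to the leader. Rules that deduct only after bad luck, and accept a small attack, approach the benchmark at the best possible rate.

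Our constructions assume stationary strategies. They do not cover a miner who times her work according to the pool's current luck, or who uses withheld blocks in forks \cite{kwon}. A direct open problem is whether the same rates can be attained against such miners.

The lower bounds concern anonymous reallocation in open pools. Closed pools of miners who trust each other, audits of the work, and changes to the puzzle all lie outside the model. Our results suggest that such measures should be judged by their effect on entry as well as by the blocks they save. It would also be interesting to solve the market with miners of intermediate size, who are risk-averse and yet large enough to attack.

\end{document}
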